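# Periodic, Chaotic and Universal Multi-agent Motion under Local LTL Tasks and Leader Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a scheme of Guo, Tůmová and Dimarogonas, agents with local Linear Temporal Logic (LTL) tasks take turns leading a connected team to circular goal regions. The sequence of leaders and goals is eventually periodic, and each continuous mode is a contraction. We ask whether the motion also becomes periodic. It does if the regions are small enough, provided that consecutive goals have distinct centers and some agent keeps visiting two different centers. In general it does not. For every team size $N\ge2$ and communication radius, we construct a single universal workspace with finitely many overlapping regions. By changing only the LTL tasks, its return map can be made to approximate, in any $C^k$ norm, any embedding of a fixed small $(2N-1)$-dimensional ball into its interior. Chaos already occurs for two agents patrolling three disjoint discs, for an open set of discs and almost every initial state in an open set.

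## I. Introduction

Temporal logic synthesis turns a persistent task, such as surveillance, into a plan that ends in a repeated cycle. In [1], each member of a team computes such a plan for itself. The agent that has waited longest then pulls the others toward its next goal, and gives up the lead on arrival. This fulfils all tasks and preserves connectivity, but it leaves the actual trajectories undescribed. It is natural to expect that they settle into a periodic motion, so that one simulation reveals the long-run routes and service times. The goals repeat periodically, all modes contract the same norm, and contracting systems with periodic inputs are entrained by those inputs [4].

This paper determines how far that expectation holds. The difficulty is that arrivals, rather than a clock, trigger the switches. A small displacement of the leader changes its arrival time, and the followers keep moving during the delay. We show that this effect can generate arbitrary smooth invertible dynamics, to any accuracy.

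The scheme of [1] was extended to coordination without communication in [2] and to second-order agents in [3]. These works also concern task satisfaction and constraints. Existence of a periodic trajectory for cyclic relays of flows is studied in [5]. Chaos caused by event-driven switching is known for fluid models of servers [6], and robust chaos in piecewise smooth maps is studied in [7], [8], whose cone method we use. Chaos has also been added to swarm controllers on purpose [9], whereas we leave the controller of [1] unchanged.

The closest universality results are those of Turaev [10] and Cai [11]. Turaev approximates arbitrary orientation-preserving embeddings by iterates of freely constructed maps near the identity, in coordinates that depend on the target. Cai obtains uniform approximation by compositions from a finite, purpose-built set of flows. Here the controller dictates the flows, all of them contract, and the coordinates are fixed. The approximation includes derivatives, which is what allows attractors to be transferred. Our proof borrows rescaling by a contracting map from [12], and generation of vector fields by powers of linear forms from [13].

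We obtain three results: (1) under two mild conditions on the centers, sufficiently small regions force convergence to one periodic motion from every connected initial state; (2) for every $N\ge2$ there is a workspace that is locally universal, in the full dimension of its return map; and (3) two agents and three disjoint regions suffice for robust chaos.

Sections II and III give the tools and the model. Section IV proves (1) and (2), Section V proves (3), and Section VI lists open questions.

## II. Preliminaries

As in [1], LTL formulas are interpreted over infinite sequences of services, with the operators $\mathsf X$ (next), $\mathsf F$ (eventually) and $\mathsf G$ (always). The periodic word $(\sigma_1\ldots\sigma_q)^\omega$ is the only model of

$$\bigwedge_{j=1}^q\mathsf X^{j-1}\sigma_j\ \wedge\ \mathsf G\bigwedge_\sigma(\sigma\to\mathsf X^q\sigma).\tag{1}$$

Unless a norm is specified, maps converge if they converge with all derivatives on compact subsets of the domain of the limit. An embedding of a closed ball is the restriction of a smooth embedding of a larger open ball. We use four classical facts.

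- **(F1)** (Poincaré [14].) An analytic germ fixing $0\in\mathbb R^d$, with derivative $\lambda I$ and $0<\lambda\ne1$, is conjugate to $\lambda I$ by an analytic germ with derivative $I$.
- **(F2)** (Chow; see [15].) Suppose that matrices $X_i$ generate the Lie algebra of all $d\times d$ matrices. Then finite products of the $e^{tX_i}$, $t\in\mathbb R$, give every matrix of positive determinant, and products of some bounded length cover an open set.
- **(F3)** (See [16].) A rational image of a semialgebraic set is semialgebraic. If the closure of a semialgebraic set has interior points, so does the set.
- **(F4)** (Euler's method.) If $g_\tau=\mathrm{id}+\tau Y+o(\tau)$ as $\tau\downarrow0$, in the above sense, then for $t>0$ the iterates $(g_{t/n})^n$ converge to the time-$t$ map of the vector field $Y$, wherever it is defined.

## III. Problem Formulation

### A. Agent Dynamics and Network Structure

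There are $N\ge2$ agents with positions $x_i\in\mathbb R^2$, and constants $0<\varepsilon<r$. Initially, agents at distance less than $r$ are joined by an edge, and this graph is assumed connected. A new edge appears when a distance drops to $r-\varepsilon$. Put

$$\phi(z)=\frac{|z|^2}{r^2-|z|^2},\qquad U(x)=\sum_{\text{edges }ij}\phi(x_i-x_j),\qquad W=-\nabla U.$$

Thus $W_i=\sum_{j\sim i}\kappa_{ij}(x_j-x_i)$, with $\kappa_{ij}=2r^2/(r^2-|x_i-x_j|^2)^2\ge2/r^2$. Let $\mathcal L$ be the Laplacian with these weights, and let $E_i:\mathbb R^2\to\mathbb R^{2N}$ be the inclusion of the $i$th factor. With leader $\ell$ and goal center $c$, the closed loop of [1] is

$$\dot x=W(x)+E_\ell(c-x_\ell).\tag{2}$$

No edge is ever lost [1, Lemma 1]. The matrix $\mathcal L+e_\ell e_\ell^T$ is positive definite, uniformly over states and connected graphs. Writing $\mathbf c=(c,\ldots,c)$, we therefore have, for some $\mu_0(N,r)>0$,

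$$|x(t)-\mathbf c|\le e^{-\mu_0t}|x(0)-\mathbf c|.\tag{3}$$

Suppose now that the graph is complete. The state space is convex, and $\phi=\sum_{j\ge1}(|z|/r)^{2j}$ has Hessian at least $(2/r^2)I$. Let $\mu>0$ be the least eigenvalue of $M_\ell=(2/r^2)(NI-\mathbf 1\mathbf 1^T)+e_\ell e_\ell^T$. Then any two solutions of (2) satisfy

$$|x(t)-\tilde x(t)|\le e^{-\mu t}|x(0)-\tilde x(0)|.\tag{4}$$

### B. Task Specifications

A *workspace* assigns finitely many services to each agent. Each service has a closed disc and a set of participants that includes its owner. Each agent follows an eventually periodic plan satisfying its LTL task.

During a *leg*, the team follows (2), where $c$ is the center of the disc of the leader's next service. The leg ends as soon as all participants are in that disc, possibly at once. Services and elections take no time.

The urge function of [1] elects the agent whose latest service is oldest. We order simultaneous services as they are executed, so the leaders rotate, and we number them in this order as $1,\ldots,N$. After a finite prefix, the joint sequence of services repeats a *cycle* of $m$ legs, with $m$ a multiple of $N$. The *return map* sends the state before a cycle to the state after it.

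### C. Problem Statement

A run is *asymptotically periodic* if, for some $q\ge1$ and every $k$, its states at the ends of legs $k,\ k+qm,\ k+2qm,\ldots$ converge.

**Problem 1.** Are the runs asymptotically periodic? If not, which return maps can the LTL tasks produce?

**Remark 1.** For a single agent, a leg is the nearest-point projection onto a disc. All runs are then asymptotically periodic, by the theorem on cyclic projections [17].

## IV. Problem Solution

We first treat small regions. We then show that short legs can realize any invertible derivative, and build a universal workspace from finitely many such legs.

### A. Small Goal Regions

**Theorem 1.** Fix $N,r,\varepsilon$, the plans, the participants and the centers. Assume that cyclically consecutive legs of the cycle have distinct centers, and that some agent has two distinct centers in the cycle. There is $\rho_0>0$ such that, if all radii are at most $\rho_0$, every run converges to the same periodic motion, whose period is one cycle. The states at the ends of legs converge geometrically.

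*Proof.* **Step 1: contraction for a gathered team.** Consider a leg of the cycle with center $c$ and radius $\rho$, preceded by a leg with center $c'$. Start at $x$ near $\mathbf c'$, with the complete graph, and put $z(t)=e^{\mu t}(x(t)-\mathbf c)$. By (4), $z$ is bounded and 1-Lipschitz in $x$. The solutions stay in a compact sublevel set of $U+\frac12|x_\ell-c|^2$, and the nonlinearity is of third order at $\mathbf c$. Hence

$$\dot z=-\big((M_\ell-\mu I)\otimes I_2\big)z+O(e^{-2\mu t}).$$

By Perron–Frobenius, $\mu$ is a simple eigenvalue of $M_\ell$, with a positive eigenvector $\nu$. So $z(t)\to\nu\otimes\zeta(x)$ for some $\zeta(x)\in\mathbb R^2$, and $\dot z(t)\to0$, uniformly in $x$.

For $x=\mathbf c'$ we have $x_i(t)-c=\xi_i(t)(c'-c)$, with every $\xi_i\ge e^{-t}>0$. The quantity $s=\langle\nu,\xi\rangle$ is comparable to $|\xi|$, so $\dot s/s=-\mu+O(e^{-2\mu t})$. Thus $\zeta(\mathbf c')\ne0$, and all $|z_i(t)|$ are bounded away from zero for $t\ge0$. By the Lipschitz property, this remains true for $|x-\mathbf c'|\le\delta$. Choose one such $\delta<(r-\varepsilon)/2$ for all legs of the cycle.

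Let $\Phi(t,x)$ be the maximum of $\log|x_i(t)-c|=-\mu t+\log|z_i(t)|$ over the participants. It is Lipschitz in $x$, uniformly in $t$, and it decreases at rate at least $\mu/2$ after some time $t_1$. For small $\rho$, the arrival time exceeds $t_1$ and solves $\Phi=\log\rho$. It is therefore Lipschitz in $x$, with a constant independent of $\rho$.

Around arrival, both $e^{-\mu t}$ and the speed are $O(\rho)$. So the leg maps the $\delta$-ball about $\mathbf c'$ into an $O(\rho)$-ball about $\mathbf c$, with Lipschitz constant $O(\rho)$. By the contraction principle, the conclusion holds for every run in which some leg of the cycle ends within $\delta$ of its $\mathbf c$. The choice of $\delta$ makes the graph complete at that moment.

**Step 2: every run gathers.** Take $\rho_0\le1$, and discard the prefix and one cycle. The team has diameter less than $Nr$, and the previous leader starts each leg in its own disc. By (3), there is a constant $T$ such that any leg lasting at least $T$ ends within $\delta$ of $\mathbf c$. We may thus assume that all legs are shorter than $T$.

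The switching times are unbounded. Indeed, $\dot U\le\frac12(|c-x_\ell|^2-|W|^2)$, apart from finitely many finite jumps when edges appear. Hence $\dot x$ is square integrable on bounded time intervals, and bounded switching times would make $x$ converge. For small $\rho_0$ this is impossible, since some agent visits two disjoint discs infinitely often.

During a leg, a positive value of $\min_i\langle e,x_i-c\rangle$, where $|e|=1$, decays no faster than $e^{-t}$. The leader reaches its disc within time $T$. Consequently, $c$ is always within distance $b=\rho_0e^T$ of the convex hull of the team.

Fix a unit vector $e$, put $y_i=\langle e,x_i\rangle$, and take any instant as time zero. Then $\max_iy_i$ increases, and $\min_iy_i$ decreases, at rate at most $b$. The numbers $\eta_i(t)=\max_jy_j(0)+bt-y_i(t)$ are nonnegative, and $\langle e,c\rangle-y_\ell\le\eta_\ell+b$. Therefore, componentwise,

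$$\dot\eta\ge-(\mathcal L+I)\eta.$$

The transition matrix of $\dot\eta=-\mathcal L\eta$ is nonnegative and tends to $\mathbf 1\mathbf 1^T/N$ at a uniform exponential rate. At some time $t_0(N,r)$, its entries are all at least $1/(2N)$. The width $\omega=\max_iy_i-\min_iy_i$ thus satisfies

$$\omega(t_0)\le\Big(1-\frac{e^{-t_0}}{2N}\Big)\omega(0)+2bt_0.$$

Iterating, the diameter of the team is eventually $O(\rho_0)$. For small $\rho_0$, Step 1 applies. ∎

### B. Derivatives of Closed Routes

For the rest of this section, the graph is complete and the only participant in a service is its owner. A *route* is a sequence of discs $R_1,\ldots,R_m$, with $m$ a multiple of $N$, where $R_k$ belongs to agent $\ell_k\equiv k\pmod N$. It is *regular* at $x$ if, starting from $x$, every leg has positive duration and ends with a transversal entry. Regularity is an open condition, and under it the final state depends analytically on $x$ and on the discs. We use the same letter for a route and its map.

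Let $p$ place the agents at the vertices of a regular $N$-gon centered at the origin (a segment if $N=2$), of diameter less than $r$. Put $w=W(p)$. We have $\langle w_i,-p_i\rangle=\frac12\sum_{j\ne i}\kappa_{ij}|p_i-p_j|^2$. So the $w_i$ have a common nonzero length, which tends to infinity as the diameter tends to $r$.

All our routes end with the disc $R_*$ of center $p_N+w_N$ and radius $|w_N|$. They act on

$$\mathcal S=\{x:x_N\in\partial R_*\},$$

a hypersurface through $p$ of dimension $d=2N-1$. We identify $T_p\mathcal S$ with $V=\mathbb R^{2N}/\mathbb Rw$. Let $A_i=E_iw_i$ and $B_i=E_iw_i^\perp$, where $\perp$ denotes rotation by a right angle. Matrices on $V$ refer to the basis $A_1,\ldots,A_{N-1},B_1,\ldots,B_N$.

An *offset word* is a sequence $\mathbf a=(a_1,\ldots,a_m)$ in $\mathbb R^2$, with $m$ a multiple of $N$ and $a_m=w_N$, such that

$$\langle a_k,w_{\ell_k}+a_k\rangle>0,\qquad\langle a_k,w_{\ell_k}\rangle\ne0.\tag{5}$$

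Given also small real numbers $\mathbf t=(t_1,\ldots,t_m)$, we construct a route backward from $x^m=p$. The disc $R_k$ has center $x^k_{\ell_k}+a_k$ and radius $|a_k|$, and $x^{k-1}$ is obtained from $x^k$ by following the $k$th flow for time $-t_k$. Then

$$x^0(\mathbf a,\mathbf t)=p-\sum_kt_kv_k+O(|\mathbf t|^2),\qquad v_k=w+E_{\ell_k}a_k.\tag{6}$$

By the first condition in (5), the $k$th flow crosses $\mathcal S_k=\{x_{\ell_k}\in\partial R_k\}$ inward near $p$. Projection onto $\mathcal S_k$ along this flow is therefore locally analytic, also in the parameters. Let $D(\mathbf a,\mathbf t):V\to V$ be the derivative at $x^0$ of the composition of these projections, restricted to $T_p\mathcal S$. If all $t_k$ are small and positive, each leader's distance to its center decreases throughout its leg. The route is then regular at $x^0$, and its map is this composition.

**Lemma 1.** Every invertible matrix $M$ equals $D(\mathbf a,0)$ for an offset word $\mathbf a$ such that $D(\cdot,0)$ is a submersion at $\mathbf a$ and the $v_k$ positively span $\mathbb R^{2N}$. The ratios $|a_k|/|w_1|$ can be chosen independently of the size of the polygon.

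*Proof.* Let $\alpha_i,\beta_i$ be the coordinates on $\mathbb R^{2N}$ dual to $A_i,B_i$. With $\ell=\ell_k$, write

$$a_k=\lambda_k(w_\ell+s_kw_\ell^\perp),\qquad u_k=A_\ell+s_kB_\ell,\qquad\theta_k=\alpha_\ell+s_k\beta_\ell,$$

and put $\theta_0=\alpha_N$. At $\mathbf t=0$ we have $T_p\mathcal S_k=\ker\theta_k$ and $\theta_k(w)=1$. A class $z\in V$ is represented in $\ker\theta_{k-1}$ by $z-\theta_{k-1}(z)w$. Projecting along $v_k=w+\lambda_ku_k$ shows that leg $k$ acts on $V$ by

$$I-\gamma_k\,u_k\otimes(\theta_k-\theta_{k-1}),\qquad\gamma_k=\frac{\lambda_k}{1+\lambda_k(1+s_k^2)}.\tag{7}$$

Conditions (5) allow every real $s_k$ and every $\gamma_k>0$ except $1/(1+s_k^2)$. In particular, these maps are invertible. Neither (7) nor the coordinates of $v_k$ involve the size of the polygon, so the choices below are independent of it.

Let $\mathcal G$ be the semigroup generated by the maps $I-\gamma\,u\otimes f$, where $\gamma\ge0$ and

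$$u=A_\ell+sB_\ell,\qquad f=\Delta_\ell+s\beta_\ell-s'\beta_{\ell-1},\qquad\Delta_\ell=\alpha_\ell-\alpha_{\ell-1}.$$

Here $\ell$ is any cyclic index and $s,s'\in\mathbb R$. Any product of these maps can be placed in a word, with one factor in every second round of $N$ legs and none in the first or last round. Let $\gamma_k\to0$ on all other legs except the last, and set $s_{m-1}=0$. The last leg contributes a fixed invertible matrix $P_*$. Hence the closure of the set of matrices $D(\mathbf a,0)$ contains $P_*\mathcal G$.

Since $f(u)=1+s^2$, a generator fixes $\ker f$ and multiplies $u$ by an arbitrary number in $(-\infty,1]$. Products of two give every real multiplier. Thus $\mathcal G$ contains a matrix of negative determinant, as well as all one-parameter groups $e^{t\,u\otimes f}$.

Consider the Lie algebra generated by the matrices $u\otimes f$. Taking the coefficients of $s^2$, $ss'$ and $s$, it contains

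$$B_\ell\otimes\beta_\ell,\qquad B_\ell\otimes\beta_{\ell-1},\qquad A_\ell\otimes\beta_\ell+B_\ell\otimes\Delta_\ell.$$

The first two families generate all $B_i\otimes\beta_j$. Bracketing the third with $\sum_iB_i\otimes\beta_i$ separates its two terms. Brackets with the $B_i\otimes\beta_j$ then give all $A_i\otimes\beta_j$ and $B_j\otimes\Delta_i$. Finally,

$$[A_i\otimes\beta_1,\ B_1\otimes\Delta_j]=A_i\otimes\Delta_j-\Delta_j(A_i)\,B_1\otimes\beta_1.$$

The $\Delta_i$ and $\beta_i$ span $V^*$, so this Lie algebra consists of all matrices.

By (F2), the matrices $D(\mathbf a,0)$ are dense, and those from words of some fixed length are dense in an open set. By (F3) and Sard's theorem, there is a nonempty open set $O$ of values attained at words where $D(\cdot,0)$ is a submersion.

Choose a word $\mathbf a'$ containing, for each agent, the four offsets $\Lambda(\pm w_\ell\pm w_\ell^\perp)$. For large $\Lambda$ these satisfy (5), and the corresponding $v_k$ positively span $\mathbb R^{2N}$. By density, choose $\mathbf a''$ with $D(\mathbf a'',0)^{-1}M\in D(\mathbf a',0)\,O$. A word attaining the appropriate element of $O$, followed by $\mathbf a'$ and $\mathbf a''$, has all the required properties. ∎

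A *loop* is a route that is regular at $p$ and maps $p$ to itself.

**Lemma 2.** The following routes exist, viewed as maps on $\mathcal S$.

1. For each invertible $M$, a loop with derivative $M$ at $p$.
2. A loop whose Jacobian determinant vanishes at $p$ and has nonzero differential there.
3. For each neighborhood $\mathcal O$ of $p$, a route $T$ and a point $q\in\mathcal O\setminus\{p\}$ with $T(q)=p$ and $T(p)\in\mathcal O\setminus\{p\}$, such that $T$ is regular and has invertible derivative at both $p$ and $q$.

Their radii are at least $b|w_1|$, where $b>0$ depends only on $N$ and, in item 1, on $M$.

*Proof.* 1. Take $\mathbf a$ from Lemma 1. By (6), the map $(\mathbf a,\mathbf t)\mapsto(x^0,D)$ is a submersion at $(\mathbf a,0)$. Positive spanning gives numbers $\dot t_k>0$ with $\sum\dot t_kv_k=0$, and a variation of $\mathbf a$ cancels their effect on $D$. The resulting vector is tangent to the fiber over $(p,M)$. Hence that fiber contains points arbitrarily near $(\mathbf a,0)$ with all $t_k>0$.

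2. Put one more round before $\mathbf a'$, with $a_1=W_1(x^1)^\perp$ and $a_i=w_i$ for $2\le i\le N$. This is well defined because $x^1$ is constructed before $a_1$ is used. The first condition in (5) and the expansion (6) still hold. As above, $x^0=p$ for some small positive $\mathbf t$.

Up to a nonvanishing factor, the Jacobian of the projection $\mathcal S_{k-1}\to\mathcal S_k$ is the component of the $k$th vector field normal to $\mathcal S_{k-1}$, where $\mathcal S_0=\mathcal S$. For $k\ne2$ it is nonzero, by the second condition in (5). For $k=2$ it is $\langle c_1-x_1,W_1(x)\rangle$, where $c_1$ is the center of $R_1$. This function vanishes at $x^1$. Its derivative when $x_2$ moves in direction $a_1$ is $\langle a_1,\nabla^2\phi(x_1-x_2)a_1\rangle>0$.

3. Take the loop of item 1 for $M=I$. The map $x^0$ is still a submersion at its parameters, so a small perturbation gives $x^0=q\in\mathcal S\setminus\{p\}$. The perturbed route is regular and is an embedding on a fixed neighborhood of $p$. Hence $T(p)\ne T(q)=p$.

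In each case the offsets are arbitrarily close to their values at $\mathbf t=0$, which gives the bound on the radii. ∎

### C. A Universal Workspace

Fix $r_{\min}>0$. Let $e_{ij}$ be the matrix units, and consider

$$\tfrac12I,\quad2I,\quad3I,\quad-I,\quad I+e_{ij},\quad I-\sqrt2\,e_{ij}\qquad(i\ne j).\tag{8}$$

By Kronecker's theorem, used similarly in [11], the closed semigroup they generate contains all elementary shears and all positive scalars. Since $d$ is odd, it contains every matrix. Choose the polygon so that the routes of Lemma 2, with $M$ ranging over (8), have all radii at least $r_{\min}$. Fix a loop for each matrix in (8), and call the first two $H$ and $K$.

By (F1), there is an analytic chart of $\mathcal S$ centered at $p$, compatible with our basis, in which $H$ is regular and equals $y\mapsto y/2$ on an open ball $\mathbb B_0$. There are also an open ball $\mathbb B_1$ and an embedding $\chi:\mathbb B_1\to\mathbb B_0$, with $\chi(0)=0$ and $D\chi(0)=I$, such that $K$ is regular on $\chi(\mathbb B_1)$ and $K(\chi(y/2))=\chi(y)$. All balls are centered at $0$. On compact subsets of $\mathbb B_1$,

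$$\chi_n(y):=K^n(2^{-n}y)=\chi\big(2^n\chi^{-1}(2^{-n}y)\big)\longrightarrow\chi(y),\tag{9}$$

and all legs involved are regular for large $n$.

Add to our loops the routes from items 2 and 3 of Lemma 2, with $\mathcal O=\chi(\mathbb B_1)$. The workspace consists of the discs of these finitely many routes, with one service for each disc. A *program* is a finite concatenation of these routes. Finally, fix a closed ball $\mathbb B\subset\chi(\mathbb B_1)$.

**Definition 1.** A smooth map $g$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is *attainable* if the following holds for every compact $Z$ in its domain, every $k$ and every $\eta>0$. For all sufficiently large $n$, some program $T$ is regular on $2^{-n}Z$ and satisfies

$$\|2^nT(2^{-n}\,\cdot)-g\|_{C^k(Z)}<\eta.$$

Compositions and limits of attainable maps are attainable.

**Lemma 3.** Every embedding of an open ball into $\mathbb R^d$ is attainable.

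*Proof.* **Affine maps.** The derivative of each of our loops is attainable, so every linear map is attainable by (8). For any program $T$,

$$2^nH^nTK^n(2^{-n}y)=T(\chi_n(y)).$$

By (9), $T\circ\chi$ is attainable on the set of $y\in\mathbb B_1$ for which $T$ is regular at $\chi(y)$, with value in $\mathbb B_0$.

Let $\psi=T\circ\chi$ for the route of item 3. Then $\psi(0)=b$ and $\psi(b')=0$ for nonzero vectors $b,b'$, with invertible derivatives at both points. Given $e\in\mathbb R^d$, choose matrices with $M$ invertible, $Mb=b'$ and $M'b=e$. As $\tau\to0$,

$$\tau^{-1}\psi\big((M+\tau M')\psi(\tau y)\big)\longrightarrow D\psi(b')\big(e+MD\psi(0)y\big).$$

Composing with linear maps gives all translations, and hence all affine maps.

**A quadratic field.** Let $\mathfrak g$ be the set of polynomial vector fields whose time-$t$ maps are attainable on their domains for all $t\in\mathbb R$. By (F4), applied to compositions and commutators, $\mathfrak g$ is a Lie algebra. It contains the affine fields and is invariant under linear changes of coordinates.

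Now let $\psi=T\circ\chi$ for the loop of item 2, and put $J=\det D\psi$. Then $J(0)=0$ and $dJ(0)\ne0$. If $y$ is near $0$ and $J(y)\ne0$, the maps

$$z\mapsto\tau^{-1}D\psi(y)^{-1}\big(\psi(y+\tau z)-\psi(y)\big)=z+\tfrac\tau2D\psi(y)^{-1}D^2\psi(y)[z,z]+O(\tau^2)$$

are attainable for both signs of $\tau$. By (F4), $\mathfrak g$ contains

$$Q_y(z)=\operatorname{adj}(D\psi(y))\,D^2\psi(y)[z,z].$$

The quadratic fields in $\mathfrak g$ form a finite-dimensional vector space, so the limit $Q_0$ belongs to $\mathfrak g$. Jacobi's formula gives $\operatorname{div}Q_0=2\,dJ(0)\ne0$, and the adjugate of a singular matrix has rank at most one. In suitable linear coordinates, therefore, $Q_0=q(z)\partial_1$ with $\partial_1q\not\equiv0$.

The fields $z_iz_j\partial_1$, $i\le j$, have distinct weights under diagonal changes of coordinates, so each monomial of $Q_0$ lies in $\mathfrak g$. After relabeling, $\mathfrak g$ contains $z_1^2\partial_1$ or $z_1z_2\partial_1$. In the second case it contains $z_1z_2\partial_2$ by symmetry, and so again

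$$z_1^2\partial_1=[z_1\partial_2,\ z_1z_2\partial_1]+z_1z_2\partial_2\in\mathfrak g.$$

**All polynomial fields.** If $z_1^k\partial_1\in\mathfrak g$, then $\mathfrak g$ contains $f(z)^kv$ for every linear form $f$ and vector $v$ with $f(v)=1$. These fields span the homogeneous fields of degree $k$. The identity

$$z_1^{k+1}\partial_1=\big[z_1^k\partial_2,\ z_1z_2\partial_1+\tfrac k2z_2^2\partial_2\big]$$

now shows by induction that $\mathfrak g$ contains every polynomial field.

**Embeddings.** After composing with affine maps, we may assume that the ball is centered at $0$ and that the embedding satisfies $g(0)=0$ and $Dg(0)=I$. The embeddings $g(ty)/t$, $0\le t\le1$, form a smooth isotopy from the identity to $g$. On any compact subset, this isotopy is generated by a smooth, compactly supported, time-dependent vector field. Approximate that field, with any prescribed number of space derivatives on a large ball, by a field that is polynomial in space and piecewise constant in time. The resulting time-one map is attainable and approximates $g$. ∎

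**Theorem 2.** Let $N\ge2$, $0<\varepsilon<r$ and $r_{\min}>0$. There are a workspace with finitely many discs, all of radius at least $r_{\min}$, and a closed $(2N-1)$-dimensional coordinate ball $\mathbb B\subset\mathcal S$, with the following property. For every embedding $g:\mathbb B\to\operatorname{int}\mathbb B$, every $k$ and every $\eta>0$, there are local LTL tasks, each with a unique and periodic model, whose return map $P$ satisfies

$$\|P-g\|_{C^k(\mathbb B)}<\eta.$$

No service requires cooperation, and the cycle is regular on $\mathbb B$.

*Proof.* Use the workspace constructed above. By Lemma 3, $\chi^{-1}\circ g$ is attainable near $\mathbb B$. For large $n$, choose a program $T$ such that $2^nT(2^{-n}\,\cdot)$ approximates it in $C^k(\mathbb B)$. The program $P=K^nTH^n$ is regular on $\mathbb B$, and

$$P(y)=\chi_n\big(2^nT(2^{-n}y)\big).$$

By (9), this is as close to $g$ as desired. Give each agent formula (1) for its own subsequence of the services of $P$. The rotation of leaders then executes $P$ repeatedly. ∎

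**Corollary 1.** In this one workspace, some tasks produce a nontrivial uniformly hyperbolic attractor with an open basin. For any positive integers $q_1,\ldots,q_j$, other tasks produce $j$ coexisting attracting periodic motions, with least periods of $q_1,\ldots,q_j$ cycles. For each such choice of tasks, the behavior persists under sufficiently small changes of the discs.

*Proof.* For the first claim, take for $g$ the product of Plykin's embedding of the two-dimensional disc, which has such an attractor [18], with a strong linear contraction. For the second, take an embedding that contracts disjoint small balls and permutes them in cycles of the given lengths. Hyperbolic attractors, including periodic sinks, persist under $C^1$ perturbations [18]. Apply Theorem 2 with $k=1$, and note that a regular return map depends $C^1$-continuously on the discs. ∎

## V. Example

The universal workspace uses overlapping discs and long formulas. We now show that chaos requires neither.

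### A. System Description

Let $N=2$, let $r$ be arbitrary, and choose $0<L<r$. In this section, put

$$w=\frac{2r^2L}{(r^2-L^2)^2},\qquad s=w+\frac L3.$$

For $0<h<L/3$, the following discs, centered on the horizontal axis, are pairwise disjoint.

| Disc | Owner | Radius | Position |
|---|---|---|---|
| $R_{11}$ | agent 1 | $w+9s/2$ | rightmost point at $0$ |
| $R_{12}$ | agent 1 | $L/3$ | leftmost point at $h$ |
| $R_{21}$ | agent 2 | $w+w^2/(3s)$ | leftmost point at $L$ |

### B. Task Description

Service $\sigma_{ij}$ is provided in $R_{ij}$ without cooperation. The tasks are

$$\varphi_1=\mathsf{GF}\sigma_{11}\wedge\mathsf{GF}\sigma_{12},\qquad\varphi_2=\mathsf{GF}\sigma_{21},$$

with the plans $(\sigma_{11}\sigma_{12})^\omega$ and $\sigma_{21}^\omega$.

### C. Results

**Theorem 3.** For every sufficiently small $h>0$, there is a nonempty open set of initial states on which the following holds, for these discs and all sufficiently close ones. The duration of a cycle is bounded away from zero. For almost every initial state, the run is not asymptotically periodic and has a Lyapunov exponent of at least $\frac12\log1.3$ per cycle.

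*Proof.* **The return map.** We work near $x_1=(0,0)$, $x_2=(L,0)$. At this state, as $h\to0$, the agents have horizontal velocities $w$ and $-w$ when following. When leading toward $R_{11}$, $R_{12}$ and $R_{21}$, the velocities are $-9s/2$, $s$ and $w^2/(3s)$, respectively. So all boundary crossings near this state are transversal.

Sample the run just before each leg toward $R_{12}$, when $x_2\in\partial R_{21}$. As coordinates, use the abscissa $hu$ of agent 1 and the pair $\eta\in\mathbb R^2$ of ordinates. The sampled map $F$ has two analytic branches. If $x_1\in R_{12}$, the next two legs take no time, and we call the branch $F_+$. Otherwise all four legs take positive time, and we call it $F_-$. The branches agree on $\Gamma=\{x_1\in\partial R_{12}\}$, so $F$ is continuous.

On the invariant axis $\eta=0$, rescale length and time by $h$ and let $h\to0$. The velocities become constant. If agent 1 leads for time $t$, agent 2 drifts a distance $wt$ and needs time $3st/w$ to return. Meanwhile agent 1 drifts $3st$ to the right.

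If $u<1$, the first two legs thus take agent 1 to $1+3(1-u)$. From a position $y$, the last two take it to $3s\cdot2y/(9s)=2y/3$. Hence, on the axis, the branches converge in $C^1$ to those of the skew tent map

$$f(u)=\tfrac23\max\{u,\ 4-3u\}.$$

This map sends $I=[0.65,1.4]$ into its interior, and $[1,1.4]$ into $\{u<0.95\}$. So the branch of slope $2/3$ is never used twice in succession, and $|(f^2)'|\ge4/3$. The turning point has the orbit $1,\ \frac23,\ \frac43,\ \frac89,\ \frac89,\ldots$

**A neighborhood of the axis.** Fix a small $h$. By reflection symmetry, $DF_\pm$ is block diagonal on the axis. Its $\eta$-block is the transition matrix of $\dot\eta=-(\mathcal L+e_\ell e_\ell^T)\eta$ over a positive time, so it has norm less than one. Call a curve *flat* if it is a $C^1$ graph $\eta(u)$ with $|\eta'|\le1$. For small $\delta$, the tube $\mathcal T=I\times\{|\eta|\le\delta\}$ has three properties.

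- (a) $F(\mathcal T)\subset\operatorname{int}\mathcal T$.
- (b) The points of a flat curve in $\mathcal T$ that use a given pair of consecutive branches form an arc. The map $F^2$ sends this arc to a flat curve and stretches $u$ by at least $1.3$.
- (c) $F^j(\Gamma\cap\mathcal T)$ misses $\Gamma$ for $1\le j\le5$.

Properties (a) and (c) follow from the corresponding facts on the axis and the contraction of $\eta$. For (b), each possible two-step derivative on the axis has a first entry of modulus above $1.31$ and an $\eta$-block of norm below one. After one step, slopes are at most $2$. Since $\Gamma$ is tangent to $\{u=1\}$ at the axis, a graph of slope at most $2$ meets it at most once in a thin tube.

With $h$ and $\delta$ fixed, these strict estimates persist under small changes of the discs. Agent 1 crosses the gap from $R_{12}$ to $R_{11}$ at bounded speed in every cycle, which bounds the duration of a cycle from below.

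**Almost every orbit.** Consider a segment $\eta=\text{const}$ in $\mathcal T$. By (b), each itinerary of $2n$ branches occupies an interval of length at most $1.3^{-n}$. Only countably many points of the segment ever hit $\Gamma$. At all other points $\|DF^{2n}\|\ge1.3^n$, which gives the bound on the exponent.

An asymptotically periodic orbit approaches a periodic orbit of $F$. Its itinerary is eventually determined by that orbit, except at the steps where the latter lies on $\Gamma$. By (c), these steps are at least six apart. Such itineraries therefore fall into countably many families, each given by a finite prefix and a periodic pattern with free entries at least six apart. Each family has $O(2^n)$ initial words of length $6n$. Its points on the segment have measure $O(2^n\,1.3^{-3n})$, which tends to zero because $1.3^3>2$. By Fubini's theorem, the asymptotically periodic points form a null set in $\mathcal T$.

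Finally, the first two legs map a small neighborhood of the initial state $x_1=(3h/2,0)$, $x_2=(L,0)$ into $\mathcal T$. By transversality this map is a submersion, so preimages of null sets are null. ∎

**Remark 2.** In [1], ties between urges are broken by agent index. If agent 1 is the one that wins ties, that rule only skips the zero-duration legs of agent 2, and the trajectories in Theorem 3 are unchanged. In Theorem 2 no two services are simultaneous.

## VI. Conclusions and Future Work

Periodic plans and contracting controllers do not force periodic motion. Under the conditions of Theorem 1, small goal regions do force it. With larger regions, two agents can move chaotically, and in one fixed workspace the LTL tasks alone can approximately prescribe the local return map.

Our constructions are local: the ball $\mathbb B$ and the gap $h$ are small, and we give no bound on the number of discs or the length of the formulas in Theorem 2. It remains open whether a universal workspace can have disjoint regions, and whether two agents with one region each always move asymptotically periodically.
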